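\documentclass[journal,onecolumn,a4paper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{solution}{Solution}
\newtheorem{remark}{Remark}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\E}{\mathbb{E}}

\begin{document}
\title{Communication Complexity of $\arg\min(X_1,\ldots,X_n)$ for Uniform Inputs, with an Application to the Lattice $D_n$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Each of $n$ nodes observes an independent uniform random variable, and the nodes must identify the smallest observation, with zero error probability, by broadcasting messages. The cost is the entropy of the transcript. For $n=2$, Vaishampayan showed that the minimum single-shot cost is four bits. We derive an explicit lower bound that equals four bits when $n=2$, is within one bit of the optimum for every $n$, and is within $O(1/\log n)$ of the optimum as $n$ grows. The minimum cost is $\log_2(n\ln n)+\log_2(e^2/2)+o(1)$ bits. When long blocks of independent instances are coded jointly, the minimum cost per instance is shown to be $\log_2(n\ln n)+\log_2 e+o(1)$ bits. The single-shot result also gives, up to $o(1)$, the cost of finding the nearest point of the lattice $D_n$ for an input that is uniform on a Babai cell of a standard triangular basis.
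\end{abstract}

\section{Introduction}

When the arguments of a function are held at different nodes of a network, its \emph{communication complexity} measures how much the nodes must tell one another in order to evaluate it~\cite{Yao}. Comparisons of real numbers are a basic case, and they arise in the distributed search for a nearest lattice point. In the plane, refining a Babai partition to the Voronoi partition requires the comparison of two uniform random variables~\cite{VB}. Vaishampayan~\cite[Thm.~5]{V17} proved that this problem, denoted $\Pi_{\min}(2)$, has a single-shot cost of exactly four bits. For the lattice $D_n$, the corresponding step is to find the coordinate with the largest rounding error~\cite{CS}, which is a comparison among $n$ nodes.

We study this problem, $\Pi_{\min}(n)$, for all $n\ge2$. Node $i$ observes $X_i$, where $X_1,\ldots,X_n$ are independent and uniform on $[0,1]$. Every node must learn
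\[
J=\arg\min_i X_i
\]
with probability one. Messages are broadcast, and the number of rounds is unbounded. As in~\cite{V17}, the cost is the entropy $H(W)$ of the transcript $W$. Thus a message is charged once, at its conditional entropy given the earlier messages, and a nearly predictable message costs much less than one bit. Let $R_n$ be the infimum of the cost. Let $R_n^\infty$ be the infimum of the cost per instance when any number of independent instances may be solved jointly. Entropies are in nats unless bits are specified.

We give an explicit quantity $L_n$, with $L_2=4\ln2$, such that
\[
L_n\le R_n\le L_n+\ln2\quad\text{for every }n\ge2,\qquad R_n-L_n=O(1/\ln n).
\]
We also determine both costs up to a vanishing term:
\begin{align}
R_n&=\ln n+\ln\ln n+2-\ln2+O\Big(\frac{\ln\ln n}{\ln n}\Big),\label{eq:main1}\\
R_n^\infty&=\ln n+\ln\ln n+1+O\Big(\frac{\ln\ln n}{\ln n}\Big).\label{eq:main2}
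\end{align}
The answer itself has entropy $\ln n$. So an overhead of $\ln\ln n$ is unavoidable, and the saving from block coding tends to $\log_2(e/2)\approx0.44$ bits.

Sec.~\ref{sec:previous} reviews related results. Sec.~\ref{sec:protocol} analyzes a protocol, and Sec.~\ref{sec:boxes} describes the partitions that protocols generate. The single-shot result, Thm.~\ref{thm:single}, is proved in Sec.~\ref{sec:converse}, and the block coding result, Thm.~\ref{thm:block}, in Sec.~\ref{sec:block}. The lattice $D_n$ is treated in Sec.~\ref{sec:lattice}, and Sec.~\ref{sec:summary} concludes.

\section{Previous Work}
\label{sec:previous}

The closest result is the four-bit theorem of~\cite{V17}, proved by majorization and the self-similarity of a triangle. It reappears in~\cite{V19}, which treats linear classifiers on $n$ nodes. Lower bounds through the entropy of a rectangular partition were developed in~\cite{OE}. Our single-shot converse compares the logarithm of a cell's volume with the average of a fixed function over that cell. This is a weak duality argument of the kind used for Wyner's common information~\cite{Wyner,BJLP}.

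Interactive threshold schemes for finding the largest of $n$ discrete observations, with entropy-coded messages, are designed in~\cite{Ren,Boyle}. The same task arises in auctions. The bisection auction is analyzed in~\cite{GHMV}, and auctions are compared by the entropy of their messages in~\cite{RSG}. The protocol of Sec.~\ref{sec:protocol} is assembled from these familiar parts: a Dutch auction, followed by leader election with fair coins~\cite{Prodinger}. Our contribution there is the step size and a matching converse for all protocols.

For block coding, the single-letter method and the benefit of many infinitesimal messages are due to Ma and Ishwar~\cite{MI}. Our block code adapts the buzzer protocol for the AND function~\cite{BGPW,FHLY} and removes its randomness using~\cite{LE}. Logarithmic information bounds for multiparty AND rest on the idea that a transcript must single out some player~\cite{BO}. Lemma~\ref{lem:vanish} is in the same spirit, with the sharp leading constant needed here. We know of no earlier determination of the $\ln\ln n$ term or the constants in (\ref{eq:main1}) and (\ref{eq:main2}).

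\section{The Threshold Protocol}
\label{sec:protocol}

Bit exchange extends to $m$ nodes as follows. In each round, every active node sends the next binary digit of its observation. If both digits occur, the nodes that sent a one become inactive. The process stops when one node is left. The following fact is known~\cite{Prodinger}; see also~\cite[Prop.~5]{Boyle}.

\begin{lemma}
\label{lem:exchange}
For $m\ge2$ independent uniform observations, bit exchange costs $2m$ bits. In particular, it costs at most $4(m-1)$ bits for every $m\ge1$.
\end{lemma}
\begin{proof}
Each digit is unbiased given the past, so the cost in bits is the mean number $c_m$ of digits sent. This is finite, since a round removes a node with probability at least $1/2$. For $m\ge2$,
\[
c_m=m+2^{-m}c_m+2^{-m}\sum_{j=2}^m\binom mj c_j .
\]
The recursion determines $c_m$, and $c_m=2m$ satisfies it.
\end{proof}

This cost is linear in the number of nodes, so we first eliminate most of them cheaply. Fix $0<p<1$ and let $q=1-p$. Every node announces whether its value is below $p$. If no value is, each node replaces its value $x$ by $(x-p)/q$ and the step is repeated. Otherwise, the nodes below $p$ divide their values by $p$ and run bit exchange. At each stage the active values are independent and uniform given the transcript, and their order is unchanged. Let $h_b$ denote the binary entropy function.

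\begin{theorem}
\label{thm:upper}
The threshold protocol solves $\Pi_{\min}(n)$ at cost
\begin{equation}
\bar R_n(p)=\frac{n\,[\,h_b(p)+2p(1-q^{n-1})\ln2\,]}{1-q^n}.\label{eq:exact}
\end{equation}
If $x=(n-1)p/2<1$, then
\begin{equation}
\bar R_n(p)\le\ln\frac ep+\frac{x}{1-x}\ln\frac{16e}{p}.\label{eq:upper}
\end{equation}
\end{theorem}
\begin{proof}
A threshold round costs $nh_b(p)$, and the mean number of such rounds is $1/(1-q^n)$. The number $K$ of survivors is binomial$(n,p)$ conditioned to be positive. By Lemma~\ref{lem:exchange}, bit exchange adds $(2\ln2)\,\E[K\mathbf 1\{K\ge2\}]$, which gives (\ref{eq:exact}).

Let $\mu=\E K=np/(1-q^n)$. From $h_b(p)\le p\ln(e/p)$ and the second part of Lemma~\ref{lem:exchange},
\[
\bar R_n(p)\le\mu\ln(e/p)+(\mu-1)\ln16 .
\]
Finally, $1-q^n\ge np-\binom n2p^2=np(1-x)$, so $\mu-1\le x/(1-x)$.
\end{proof}

\section{Interactive Communication and Partitions into Boxes}
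\label{sec:boxes}

In a general protocol, the messages sent so far determine whether to stop and, if not, which node speaks next. That node sends a symbol from a countable alphabet, as a measurable function of its own observations and the earlier messages. The protocol must stop almost surely. Each node then computes the answer from $W$ and its own observations. For $n=2$, the cost $H(W)$ equals the sum rate of~\cite[Cor.~1]{V17}. Randomization cannot lower the infimum of the cost, since conditioning on the random choices does not increase entropy.

\begin{lemma}
\label{lem:boxes}
The inputs that produce a given transcript form a box $A_1\times\cdots\times A_n$, where $A_i$ is a measurable set of observations of node $i$. Hence the observations of different nodes are independent given $W$. If all nodes compute a function with zero error probability, then its value is almost surely determined by $W$.
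\end{lemma}
\begin{proof}
Once the transcript is fixed, each message constrains only its sender's observations, which gives the product form. On a box of positive probability, the outputs of nodes 1 and 2 are independent and almost surely equal. They are therefore constant.
\end{proof}

The sets $A_i$ need not be intervals, and the lemma applies equally when each node holds a block of observations.

Both converses use the following coordinates for $\bX=(X_1,\ldots,X_n)$. Let $M=X_J$, and let $\bY=(Y_1,\ldots,Y_{n-1})$ list the numbers $(X_j-M)/(1-M)$, $j\ne J$, in order of index. Then $J,M,Y_1,\ldots,Y_{n-1}$ are independent, $J$ and the $Y_j$ are uniform, and $M$ has density $n(1-x)^{n-1}$. With $h$ denoting differential entropy, it follows that
\begin{equation}
\E\ln(1-M)=-\frac1n,\qquad h(M)=1-\frac1n-\ln n,\qquad
\E\Big[\frac1{n-1}\sum_{j\ne J}\ln(X_j-M)\Big]=-1-\frac1n.\label{eq:moments}
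\end{equation}

\section{The Single-Shot Converse}
\label{sec:converse}

In a large box on which $J$ is constant, the other observations are typically far from the minimum. We measure these distances logarithmically, because their overall mean is known from (\ref{eq:moments}). Let $\xi,\xi'$ be independent and uniform on $[0,1]$. For $r>0$ define
\begin{equation}
g(r)=1+\E\ln(r\xi+\xi')=\frac{(1+r)^2\ln(1+r)-r^2\ln r}{2r}-\frac12 .\label{eq:g}
\end{equation}
The closed form follows because $\frac12s^2\ln s-\frac34s^2$ has second derivative $\ln s$.

\begin{lemma}
\label{lem:rect}
Let $X$ and $X'$ be independent and uniform on measurable subsets of $[0,1]$ of measures $a>0$ and $b>0$. If $X\le X'$ almost surely, then
\[
\E\ln(X'-X)\ge\E\ln(a\xi+b\xi')=\ln b-1+g(a/b).
\]
\end{lemma}
\begin{proof}
Let $t$ be the essential supremum of $X$. By independence, $X\le t\le X'$ almost surely. For $s\ge0$ we have $P(t-X\le s)\le s/a$ and $P(X'-t\le s)\le s/b$. So the independent variables $t-X$ and $X'-t$ stochastically dominate $a\xi$ and $b\xi'$, and their sum dominates $a\xi+b\xi'$.
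\end{proof}

The case of two nodes shows how the lemma is used.

\begin{example}
Recover the four-bit bound of~\cite{V17}.
\end{example}
\begin{solution}{\rm
The quantity $\E\ln(a\xi+b\xi')$ is symmetric and convex in $(\ln a,\ln b)$. It is therefore at least $\frac12\ln(ab)+\E\ln(\xi+\xi')=\frac12\ln(ab)+2\ln2-\frac32$. Averaging Lemma~\ref{lem:rect} over the boxes gives
\[
-\tfrac32=\E\ln|X_1-X_2|\ge-\tfrac12H(W)+2\ln2-\tfrac32 ,
\]
that is, $H(W)\ge4\ln2$. \hfill$\square$}
\end{solution}

\subsection{Lower Bound for $\Pi_{\min}(n)$}

Define
\begin{equation}
L_n=1+\min_{r>0}\Big\{\ln\frac1r+n\,g(r)\Big\}.\label{eq:L}
\end{equation}
The function $rg'(r)=\E[r\xi/(r\xi+\xi')]$ increases strictly from $0$ to $1$. So the minimum is attained at the unique $r_n$ satisfying
\begin{equation}
n\,r_n\,g'(r_n)=1.\label{eq:stationary}
\end{equation}
By symmetry $r_2=1$, which gives $L_2=4\ln2$. Also $r_n\le1$ for all $n\ge2$.

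\begin{theorem}
\label{thm:lower}
Let $n\ge2$. Every countable partition of $[0,1]^n$, up to a null set, into measurable boxes on which $J$ is almost surely constant has entropy at least $L_n$. In particular, $R_n\ge L_n$.
\end{theorem}
\begin{proof}
Let $W$ index the box containing $\bX$. Consider a box $w$ of positive probability on which $J=i$, with sides of measures $a_1,\ldots,a_n$. For $j\ne i$, Lemma~\ref{lem:rect} and the inequality $ng(r)\ge L_n-1+\ln r$ give
\[
n\,\E[\ln(X_j-X_i)\mid W=w]\ge\ln a_i+(n-1)\ln a_j+L_n-1-n .
\]
Average over the $n-1$ choices of $j$. Since $P(W=w)=a_1\cdots a_n$,
\[
\frac n{n-1}\,\E\Big[\sum_{j\ne J}\ln(X_j-M)\Bigm|W=w\Big]\ge\ln P(W=w)+L_n-1-n .
\]
Now average over $w$. By (\ref{eq:moments}) the left side becomes $-n-1$, and hence $H(W)\ge L_n$. The last assertion follows from Lemma~\ref{lem:boxes}.
\end{proof}

\subsection{Tightness of the Bound}

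\begin{theorem}
\label{thm:single}
For every $n\ge2$, the minimum single-shot cost of $\Pi_{\min}(n)$ satisfies
\[
L_n\le R_n\le L_n+\ln2,
\]
and $R_2=L_2$. As $n\to\infty$, $R_n-L_n=O(1/\ln n)$ and
\[
R_n=\ln n+\ln\ln n+2-\ln2+O\Big(\frac{\ln\ln n}{\ln n}\Big).
\]
\end{theorem}
\begin{proof}
The lower bound is Thm.~\ref{thm:lower}, and $\bar R_2(1/2)=4\ln2$ settles $n=2$. The derivative
\[
g'(r)=\E\frac{\xi}{r\xi+\xi'}=\frac12\ln\frac1r+\frac12\ln(1+r)+\frac{r-\ln(1+r)}{2r^2}
\]
is positive and decreasing. For $r\le1$, its last two terms sum to a number in $[\frac14,\frac34]$, because $r/2\le\ln(1+r)\le r$ and $r^2/2-r^3/3\le r-\ln(1+r)\le r^2/2$. Write $\ell=\ln(1/r)$. Integrating from $g(0+)=0$, we have for $0<r\le1$
\begin{equation}
\frac{2\ell+1}4\le g'(r)\le\frac{2\ell+3}4,\qquad
\frac{r(2\ell+3)}4\le g(r)\le\frac{r(2\ell+5)}4.\label{eq:gbounds}
\end{equation}
From now on $r=r_n$, so that $L_n=1+\ell+ng(r)$. By (\ref{eq:stationary}),
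\begin{equation}
\frac4{2\ell+3}\le nr\le\frac4{2\ell+1}.\label{eq:nr}
\end{equation}

\emph{Large $n$.} By (\ref{eq:nr}), $\ell\to\infty$ and $\ell=\ln n+\ln(\ell/2)+O(1/\ell)$. Therefore
\[
\ell=\ln n+\ln\ln n-\ln2+O(\ln\ln n/\ln n).
\]
By (\ref{eq:gbounds}) and (\ref{eq:nr}), $ng(r)=1+O(1/\ell)$, so $L_n=\ell+2+O(1/\ell)$. Take $p=r$ in (\ref{eq:upper}). Then $x=1/\ell+O(1/\ell^2)$, and $\bar R_n(r)\le\ell+2+O(1/\ell)$. This proves both asymptotic statements.

\emph{The one-bit bound for $n\ge4$.} Since $g'(1/n)\ge g'(1/4)>1.01$, we have $r<1/n$, that is, $\ell>\ln n$. Take $p=r/2$, and put $\theta=1-1/n$ and $c=1+5\ln2$. Then $x=\theta nr/4\le\theta/(2\ell+1)$, and (\ref{eq:upper}) reads
\[
\bar R_n(r/2)\le1+\ell+\ln2+\frac{x(\ell+c)}{1-x}.
\]
We must show that the last term is at most $ng(r)$. By (\ref{eq:gbounds}), $ng(r)\ge x(2\ell+3)/\theta$. It thus suffices that
\[
\theta(\ell+c)+x(2\ell+3)\le2\ell+3 .
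\]
The left side is at most $\theta\big(\ell+c+1+\frac2{2\ell+1}\big)\le\theta(\ell+6)$, since $c<4.466$ and $2/(2\ln4+1)<0.531$. The inequality $\theta(\ell+6)\le2\ell+3$ is equivalent to
\[
\ell+\frac{\ell+6}n\ge3 .
\]
For $n=4$ the left side exceeds $3.2$. For $n\ge5$ we have $\ell+6>e^2$, so the left side is at least $\ln n+e^2/n\ge3$.

\emph{The case $n=3$.} Here $0.4\,g'(0.4)<0.331$ and $0.42\,g'(0.42)>0.338$, so $0.4<r_3<0.42$. Hence $L_3\ge1+\ln(1/0.42)+3g(0.4)>3.39$, whereas $\bar R_3(1/4)<3.71$.
\end{proof}

\begin{remark}
Numerical evaluation of (\ref{eq:L}), and of (\ref{eq:exact}) at $p=0.035$, places $R_{10}$ between $7.37$ and $7.95$ bits. Bit exchange among ten nodes costs $20$ bits.
\end{remark}

\section{Block Coding}
\label{sec:block}

Suppose now that there are $k$ independent instances $\bX^{(1)},\ldots,\bX^{(k)}$, and that node $i$ observes the $i$th coordinate of each. Then $R_n^\infty$ is the infimum of $H(W)/k$ over all $k$ and all zero-error protocols.

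Our converse also allows a vanishing fraction of errors. Let $R_n^\infty(\epsilon)$ be the same infimum over protocols whose transcript determines estimates of the $k$ answers with average error probability at most $\epsilon$. Put $\tilde R_n^\infty=\lim_{\epsilon\downarrow0}R_n^\infty(\epsilon)$. Then $\tilde R_n^\infty\le R_n^\infty\le R_n$.

\subsection{A Randomized Threshold Protocol}

We use the strong functional representation lemma~\cite[Thm.~1 and Eq.~(1)]{LE}. It states that for random variables $A,B$ on Polish spaces with $I(A;B)<\infty$, there is a $Z$ independent of $A$ such that $B$ can be expressed as a function of $(A,Z)$ and, in bits,
\[
H(B|Z)\le I(A;B)+\log_2(I(A;B)+1)+4 .
\]

\begin{lemma}
\label{lem:simulate}
Suppose that a zero-error protocol for one instance begins with a fixed number of privately randomized binary messages $W_0$, sent in a fixed order, and continues deterministically with transcript $W_1$. Then $R_n^\infty\le I(W_0;\bX)+H(W_1|W_0)$.
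\end{lemma}
\begin{proof}
Consider $k$ independent runs, and let $B_t\in\{0,1\}^k$ collect their $t$th randomized messages. For each $t$ and each value $b$ of $(B_1,\ldots,B_{t-1})$, apply the representation lemma to the speaker's observations and $B_t$, under their conditional law given $b$. Take the resulting variables $Z_{t,b}$ independent of one another and of the inputs, and let $Z$ be their collection. Generate each $B_t$ from the appropriate $Z_{t,b}$, and then run the $k$ deterministic continuations.

The inputs and the full transcript $W$ have the same joint law as in $k$ independent runs. Each mutual information in the representation lemma is at most $k$ bits, and their averages over $b$ sum to $kI(W_0;\bX)$ by the chain rule. Hence
\[
H(W|Z)\le kI(W_0;\bX)+kH(W_1|W_0)+O(\ln k).
\]
For almost every $z$, fixing $Z=z$ gives a deterministic zero-error protocol. Choose such a $z$ with $H(W|Z=z)\le H(W|Z)$, and let $k\to\infty$.
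\end{proof}

\begin{theorem}
\label{thm:blockupper}
For $n\ge2$ and $0<p\le1/2$,
\[
R_n^\infty\le\ln\frac1p+(n-1)\big(h_b(p)+4p\ln2\big).
\]
\end{theorem}
\begin{proof}
Fix $0<\eta<1$ and a positive integer $N$. In each round, a node whose value is below $p$ sends a one with probability $\eta$. In all other cases it sends a zero. A round consists entirely of zeros with probability $\rho=(1-p\eta)^n$. After such a round the values are independent, with common density proportional to $1-\eta\mathbf 1\{x<p\}$. Each node then applies the corresponding distribution function to its value. This restores the uniform law and preserves the order.

This phase ends after the first round containing a one, or after $N$ rounds. Let $W_0$ be its transcript, padded with zeros to $N$ rounds. By the chain rule,
\[
I(W_0;\bX)\le\frac{n\,[h_b(p\eta)-p\,h_b(\eta)]}{1-\rho}.
\]
The numerator is $np\eta\ln(1/p)+O(\eta^2)$ and the denominator is $np\eta+O(\eta^2)$. So the bound tends to $\ln(1/p)$ as $\eta\to0$.

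If no one was sent, all nodes run bit exchange, which contributes $2n\rho^N\ln2$ to $H(W_1|W_0)$. Otherwise, the nodes that sent a zero in the last round announce whether their values are below $p$. Each is below $p$ with conditional probability $p(1-\eta)/(1-p\eta)\le p$, so this costs at most $(n-1)h_b(p)$. The $K$ values below $p$ are now independent and uniform on $[0,p]$, and
\[
\E K\le\frac{np\eta}{1-\rho}+(n-1)p .
\]
Bit exchange among these nodes costs at most $4(\E K-1)\ln2$. Apply Lemma~\ref{lem:simulate}, and let $N\to\infty$ and then $\eta\to0$.
\end{proof}

\begin{remark}
With $n=2$ and $p=1/4$, the bound is below $3.82$ bits. The four-bit converse therefore does not extend to block codes.
\end{remark}

\subsection{Lower Bound for Block Codes}

Given the transcript of a block code, a single instance need not be uniform on a box, so Lemma~\ref{lem:rect} no longer applies. Conditional independence does survive.

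\begin{definition}
A random variable $V$ is a \emph{certificate} if $X_1,\ldots,X_n$ are independent given $V$, and $J$ is almost surely a function of $V$.
\end{definition}

\begin{lemma}
\label{lem:singleletter}
There is a certificate $V$ with $I(V;\bX)\le\tilde R_n^\infty$.
\end{lemma}
\begin{proof}
Take a block protocol with average error probability at most $\epsilon$. Let $\tau$ be an independent uniform index in $\{1,\ldots,k\}$, and put $\bX=\bX^{(\tau)}$ and $V'=(\tau,W,\bX^{(1)},\ldots,\bX^{(\tau-1)})$. The chain rule gives $I(V';\bX)=H(W)/k$. By Lemma~\ref{lem:boxes}, the conditional law of $\bX$ given $V'$ is a product measure $\nu$. Moreover, $V'$ determines an estimate $\hat J$ with $P(\hat J\ne J)\le\epsilon$.

The pair $(\hat J,\nu)$ takes values in a compact metric space, since the product probability measures on $[0,1]^n$ form a weakly compact set. With $\lambda$ the uniform law on the cube, it satisfies
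\[
\E\nu=\lambda,\qquad \E D(\nu\|\lambda)=H(W)/k,\qquad \E\,\nu\{\mathbf x:x_{\hat J}>\min_ix_i\}\le\epsilon .
\]
Choose protocols with $\epsilon\to0$ and $H(W)/k\to\tilde R_n^\infty$, and pass to a subsequence along which the laws of $(\hat J,\nu)$ converge weakly. The first identity is preserved in the limit. Relative entropy and the measure of an open set are nonnegative, lower semicontinuous functions of $\nu$. Under the limit law, the second expectation is therefore at most $\tilde R_n^\infty$ and the third is zero. Draw $V=(\hat J,\nu)$ from the limit law, and then draw $\bX$ from $\nu$.
\end{proof}

The next lemma will be applied to posterior-to-prior probability ratios. It says that excluding a value for $m$ independent variables at once costs about $\ln m$ per unit of excluded probability.

\begin{lemma}
\label{lem:vanish}
Let $G_1,\ldots,G_m$ be bounded nonnegative random variables with $\E\prod_{j\in S}G_j=1$ for every $S\subseteq\{1,\ldots,m\}$. Let $\alpha=P(G_1=\cdots=G_m=0)$. Then for every $\beta>1$,
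\[
\sum_{j=1}^m\E[G_j\ln G_j]\ge\alpha\,(m-\beta)\ln\beta .
\]
\end{lemma}
\begin{proof}
Let $s=1/\beta$ and $\Phi=\prod_j(1-s+sG_j)$. Expanding the product gives $\E\Phi=1$. When all the $G_j$ vanish, $\ln\Phi\le-ms$. On the complementary event use $\ln\Phi\le\Phi-1$, whose integral over that event is at most $1-(1-\alpha)=\alpha$. Thus, with $\psi(x)=s(x-1)-\ln(1-s+sx)$,
\begin{equation}
\sum_j\E\psi(G_j)=-\E\ln\Phi\ge\alpha(ms-1).\label{eq:psi}
\end{equation}
We claim that for all $x\ge0$,
\begin{equation}
x\ln x-x+1\ge(\beta\ln\beta)\,\psi(x).\label{eq:compare}
\end{equation}
Both sides vanish at $x=1$. Their derivatives are $\ln x$ and $t\ln\beta$, where $t=(x-1)/(\beta+x-1)$. If $x\ge1$, then $0\le t<1$ and $\beta^t\le1+t\beta\le x$, so $t\ln\beta\le\ln x$. If $0<x\le1$, then
\[
-t\ln\beta\le(1-x)\frac{\ln\beta}{\beta-1}\le1-x\le-\ln x .
\]
Integrating from $1$ in either direction proves (\ref{eq:compare}). Combining it with (\ref{eq:psi}) and $\E G_j=1$ gives the result.
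\end{proof}

\begin{theorem}
\label{thm:blocklower}
Let $n\ge3$ and $1<\beta<n-1$, and put $\kappa=(n-1-\beta)\ln\beta$. Every certificate satisfies
\[
I(V;\bX)\ge\ln\kappa+1-\frac1n .
\]
\end{theorem}
\begin{proof}
We may assume that $I(V;\bX)$ is finite. The variables $J,M,Y_1,\ldots,Y_{n-1}$ are independent, and $V$ determines $J$. Using (\ref{eq:moments}),
\begin{align}
I(V;\bX)&=\ln n+I(V;M)+I(V,M;\bY)\nonumber\\
&\ge1-\frac1n-h(M|V)+\sum_{j=1}^{n-1}I(V,M;Y_j).\label{eq:split}
\end{align}
Let $T$ be the essential supremum of the conditional law of $M$ given $V$. Conditional independence implies that $M\le T\le X_j$ for all $j\ne J$, almost surely. Put $d=\E(T-M)$, which is positive because $h(M|V)>-\infty$. We bound both remaining terms of (\ref{eq:split}) in terms of $d$.

The exponential law has the largest entropy among nonnegative variables with a given mean. Hence
\begin{equation}
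h(M|V)=h(T-M|V)\le1+\ln d.\label{eq:winner}
\end{equation}

Next, let $\Delta=(T-M)/(1-M)\in[0,1]$. This is a function of $(V,M)$, with $\E\Delta\ge d$ and $Y_j\ge\Delta$ for all $j$. Given $V$, the minimum $M$ is one fixed coordinate of a product law. So the $Y_j$ are independent given $(V,M)$. Divide $[0,1)$ into intervals $\mathcal I_b=[\frac{b-1}N,\frac bN)$, $b=1,\ldots,N$, and put
\[
G_{j,b}=N\,P(Y_j\in\mathcal I_b\mid V,M).
\]
The $Y_j$ are independent both conditionally and unconditionally. For each $b$ and each set $S$, therefore,
\[
\E\prod_{j\in S}G_{j,b}=N^{|S|}\,P(Y_j\in\mathcal I_b\text{ for all }j\in S)=1 .
\]
If $\Delta\ge b/N$, then $G_{j,b}=0$ for every $j$. Quantizing $Y_j$ cannot increase mutual information, so Lemma~\ref{lem:vanish} with $m=n-1$ gives
\[
\sum_jI(V,M;Y_j)\ge\frac1N\sum_{b=1}^N\sum_j\E[G_{j,b}\ln G_{j,b}]
\ge\frac\kappa N\sum_{b=1}^NP\Big(\Delta\ge\frac bN\Big)\ge\kappa\Big(d-\frac1N\Big).
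\]
Let $N\to\infty$, and substitute this bound and (\ref{eq:winner}) into (\ref{eq:split}). We obtain
\[
I(V;\bX)\ge-\frac1n-\ln d+\kappa d .
\]
The right side is smallest at $d=1/\kappa$, where it equals the stated bound.
\end{proof}

\begin{theorem}
\label{thm:block}
As $n\to\infty$, the block coding costs $R_n^\infty$ and $\tilde R_n^\infty$ of $\Pi_{\min}(n)$ both have the form
\[
\ln n+\ln\ln n+1+O\Big(\frac{\ln\ln n}{\ln n}\Big).
\]
Consequently $R_n-R_n^\infty\to1-\ln2$.
\end{theorem}
\begin{proof}
Take $p=1/(n\ln n)$ in Thm.~\ref{thm:blockupper}. Since $h_b(p)\le p\ln(e/p)$,
\[
R_n^\infty\le\ln(n\ln n)+\frac{\ln(16\,e\,n\ln n)}{\ln n}.
\]
For the lower bound, combine Lemma~\ref{lem:singleletter} with Thm.~\ref{thm:blocklower} at $\beta=n/\ln n$. For this choice, $\kappa=(n\ln n)\big(1-O(\ln\ln n/\ln n)\big)$. The last assertion follows from Thm.~\ref{thm:single}.
\end{proof}

\section{The Nearest Lattice Point Problem for $D_n$}
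\label{sec:lattice}

The lattice $D_n$ consists of the integer vectors with even coordinate sum. With $e_1,\ldots,e_n$ the standard unit vectors, its triangular basis $2e_1,e_1+e_2,\ldots,e_1+e_n$ has the Babai cell $\mathcal B=[-1,1]\times[-\frac12,\frac12]^{n-1}$. In this section $\bX$ is uniform on $\mathcal B$, and node $i$ observes $X_i$.

\begin{corollary}
The minimum single-shot transcript entropy with which all nodes find the point of $D_n$ nearest to $\bX$, with zero error probability, is
\[
\tfrac12R_n+2\ln2+O\Big(\frac{\ln n}n\Big)=\tfrac12\ln(n\ln n)+1+\tfrac32\ln2+o(1).
\]
\end{corollary}
\begin{proof}
The nearest point is found by rounding every coordinate and, if the sum is odd, rounding the coordinate with the largest error the other way~\cite{CS}. Let $C\in\{-1,0,1\}$ be the integer nearest to $X_1$, so that $H(C)=\frac32\ln2$. If $C=0$, the nearest point is the origin.

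Given $C=\pm1$, the variables $2|X_1|-1$ and $1-2|X_j|$, $j\ge2$, are independent and uniform on $[0,1]$. They are also independent of the signs $S=(S_2,\ldots,S_n)$ of $X_2,\ldots,X_n$. Let $J$ index the smallest of them. The nearest point is the origin if $J=1$, and $Ce_1+S_Je_J$ otherwise.

For the upper bound, node 1 sends $C$. If $C\ne0$, the nodes solve $\Pi_{\min}(n)$, and node $J$ sends its sign unless $J=1$. The infimum of the cost of such protocols is
\begin{equation}
H(C)+\tfrac12\big[R_n+(1-\tfrac1n)\ln2\big].\label{eq:Dn}
\end{equation}

For the converse, write $H(W)=H(C)-H(C|W)+H(W|C)$. By Lemma~\ref{lem:boxes}, $W$ determines the nearest point. Fixing $C=c\ne0$ and $S$ leaves a protocol for $\Pi_{\min}(n)$, so $H(W|S,C=c)\ge R_n$. The transcript reveals one sign whenever $J\ne1$, so $I(W;S|C=c)\ge(1-1/n)\ln2$. Hence $H(W)$ is at least (\ref{eq:Dn}) minus $H(C|W)$. The first coordinate of the nearest point equals $C$ except with probability $1/(2n)$, and Fano's inequality gives $H(C|W)=O((\ln n)/n)$.
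\end{proof}

\section{Summary and Conclusions}
\label{sec:summary}

For independent uniform inputs and broadcast messages charged by their entropy, the four-bit theorem for two nodes is the first case of a lower bound that holds for every $n$. The bound is always within one bit of the optimum, and the gap vanishes as $n$ grows. The cost with block coding has also been found up to a vanishing term. In both settings the overhead $\ln\ln n$ comes from a tradeoff between locating the minimum precisely and excluding the other observations from an interval just above it. The exact values of $R_n$ for fixed $n\ge3$, and of $R_n^\infty$ for fixed $n\ge2$, are not determined here.

\end{document}
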